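# Sparse Orthonormal Encoding for Byzantine-Resilient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Data, Song, and Diggavi protect distributed optimization against $t$ corrupt workers out of $m$ by encoding the data with a real MDS code of redundancy $k=2t$. They use a sparse basis of the code to make encoding cheap, and an orthonormal basis to run coordinate descent. We ask how sparse an orthonormal basis can be.

The known bounds on the average number of nonzero entries per basis vector are $\Omega(k+\log m)$ and $O(k\log(2m/k))$, the latter from multiwavelets. We show that the optimum over all MDS codes is
$$\Theta(k+\log m\cdot\log 2k)$$
whenever $k\le\log m$ or $k\ge\log^5m$. The lower bound holds for all $k$, and in the remaining range it is tight within a factor $O(\log\log m)$. The choice of code matters: for $k\le m^{1/3}$, almost every Vandermonde code requires $\Theta(k\log m)$.

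## 1 Introduction

In the scheme of Data, Song, and Diggavi [DSD19], a master learns a generalized linear model with the help of $m$ workers, of which $t$ may lie. The encoding consists of copies of one small matrix, whose columns form a basis of a real maximum distance separable (MDS) code.

That basis is chosen in two ways. For gradient descent it comes from row reduction, and each column has $2t+1$ nonzero entries [DSD19, Section 4.2]. For coordinate descent it is orthonormal, so that descent on the encoded problem reproduces descent on the original problem [DSD19, Section 5.1]. The analysis of encoding cost counts nonzero entries for the first choice and is then reused for the second. This raises the question of whether one basis can have both properties.

### 1.1 Our Contributions

We determine the sparsity that must be given up for orthonormality, up to a constant factor, outside a polylogarithmic range of $t$. There are three results.

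- We construct MDS codes whose orthonormal bases are asymptotically sparser than multiwavelets (Theorem 1). When $2t\ge\log^5m$, orthonormality costs only a constant factor.
- We prove a lower bound for all orthonormal bases of all MDS codes (Theorem 2). When $1\le t=o(\log m\log\log m)$, orthonormality costs more than a constant factor.
- We show that multiwavelets are optimal for generic Vandermonde codes with $2t\le m^{1/3}$ (Theorem 3). Vandermonde codes are the ones used in [DSD19].

### 1.2 Paper Organization

Section 2 states the problem and the results, and Section 3 discusses earlier work. Sections 4 and 5 contain the constructions for small and large redundancy. Section 6 proves the lower bound, and Section 7 treats Vandermonde codes.

### 1.3 Notation

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and all implied constants are absolute. A vector is $k$-sparse if it has at most $k$ nonzero entries. For subspaces $Y\subseteq U$, we write $U\ominus Y$ for the orthogonal complement of $Y$ in $U$. A *generic* choice is one made outside a suitable set of measure zero.

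## 2 Problem Setting and Our Results

### 2.1 Orthonormal Encoders

Let $q=m-k$ and $\mathbf B\in\mathbb R^{m\times q}$. In [DSD19] the features are grouped into chunks of size $q$. For a chunk with data matrix $\mathbf X$, worker $i$ stores column $i$ of $\mathbf X\mathbf B^T$. It also updates coordinate $i$ of a vector $\mathbf v\in\mathbb R^m$, which represents the model parameters $\mathbf B^T\mathbf v$. Three properties are desired.

- **C.1 (Error correction).** The column space of $\mathbf B$ has dimension $q$ and contains no nonzero $k$-sparse vector. With $k=2t$, this allows $t$ errors to be corrected.
- **C.2 (Orthonormality).** $\mathbf B^T\mathbf B=\mathbf I$. A gradient step on $\mathbf v$ moves the model parameters by $\mathbf B^T\mathbf B$ times the plain step, so C.2 says that the two steps agree.
- **C.3 (Sparsity).** The columns of $\mathbf B$ have small supports. The support of column $j$ is the set of workers whose stored data depends on feature $j$.

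Call $\mathbf B$ an *orthonormal encoder* if it satisfies C.1 and C.2. Its *weight* is the average number of nonzero entries per column. For $1\le k<m$, let $w(m,k)$ be the least weight of an orthonormal encoder. By C.1, $w(m,k)\ge k+1$.

### 2.2 The Tree Basis

The following standard construction [ABCR93, TW03, HM21] is our baseline and also a subroutine.

**Lemma 1.** *Place orthonormal vectors $\mathbf u_1,\dots,\mathbf u_n$ at the leaves of a binary tree. Let $U$ be their span, and let $Y\subseteq U$ have dimension at most $r$. Then $U\ominus Y$ has an orthonormal basis with at most one vector attached to each leaf and at most $r$ to each other node, where each vector is a combination of the $\mathbf u_i$ below its node.*

*Proof.* Let $U_v$ be the span of the vectors below $v$, and let $C_v=U_v\cap Y^\perp$. Then $r_v=\dim U_v-\dim C_v$ is the dimension of the projection of $Y$ onto $U_v$. It is at most $r$ and does not decrease toward the root.

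Attach an orthonormal basis of $C_v$ to each leaf $v$. To a node $v$ with children $v',v''$, attach an orthonormal basis of $C_v\ominus(C_{v'}\oplus C_{v''})$. This space has dimension $r_{v'}+r_{v''}-r_v\le r$. ∎

We always use a balanced tree, so each $\mathbf u_i$ occurs in at most $1+r\lceil\log n\rceil$ basis vectors. Since a node with $y$ leaves carries at most $y$ vectors, every MDS code has an orthonormal basis of weight $O(k\log(2m/k))$.

### 2.3 Our Approach to the Construction

The tree basis pays $k$ at every level, because every coordinate takes part in $k$ parity checks throughout.

For small $k$, we first build orthonormal checks in which each coordinate takes part only $O(\log k)$ times. We then merge checks by random hashing. When $2^\ell$ checks remain, a coordinate has to occur in about $(\log m)/\ell$ of them, until this number reaches about $k$. Summing over $\ell$ gives $\log m\cdot\log k$.

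For large $k$, we use many narrow trees in place of one wide tree. A few additional checks detect what the narrow trees miss, and their cost decays geometrically with the level.

**Theorem 1 (Construction).** *For all $1\le k<m$,*
$$w(m,k)=O\big((k+\log m)\log 2k\big).$$
*If $k\ge\log^5m$, then $w(m,k)=O(k)$.*

### 2.4 Our Approach to the Lower Bounds

We sort the columns by the sizes of their supports. If few nonzero entries lie in columns of density about $2^{-\ell}$, then many rows of the parity-check matrix lie in a subspace of small dimension, which contradicts C.1. This forces the same harmonic sum as in the construction.

**Theorem 2 (Lower Bound).** *For all $1\le k<m$,*
$$w(m,k)=\Omega(k+\log m\cdot\log 2k).$$

**Theorem 3 (Vandermonde Codes).** *Let $m\ge2$ and $1\le k\le m^{1/3}$. Let $\xi_1,\dots,\xi_m\in\mathbb R$ be algebraically independent over $\mathbb Q$, as almost all $m$-tuples are. The least weight of an orthonormal basis of*
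$$\Big\{\mathbf x\in\mathbb R^m:\ \sum_i x_i\xi_i^{\,j}=0\text{ for }0\le j<k\Big\}$$
*is $\Theta(k\log m)$.*

**Remark 1 (Tightness).** Theorems 1 and 2 match for $k\le\log m$ and for $k\ge\log^5m$. In between they differ by a factor $O(\log\log m)$, which we have not removed. For example, at $k=\lfloor\log m\rfloor$ the optimum is $\Theta(\log m\log\log m)$, while a generic Vandermonde code needs $\Theta(\log^2m)$.

**Remark 2 (Comparison with [DSD19]).** Theorem 2 shows that the count of $O(t)$ nonzero entries per column fails for every orthonormal encoder when $1\le t=o(\log m\log\log m)$. This does not affect the correctness of their protocol. Nor is it a lower bound on running time, since a central encoder can apply the tree basis by a fast transform. The weight measures how many workers must be updated when a data entry changes.

**Remark 3 (Limitations).** Our constructions are probabilistic, and the constants are not optimized. We do not give an efficient error-locating algorithm for the new codes.

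## 3 Related Work

### 3.1 Sparse Codes and Sparse Frames

Without orthonormality, weight $k+1$ is attainable, even with a balanced load on the workers [DSDY13, HLH16]. Without the MDS condition, optimally sparse tight frames are studied in [CHKK11]. In frame terminology, the rows of an orthonormal encoder form a full spark Parseval frame. Such frames are abundant [ACM12], and our question asks for the sparsest one. Tight frames are also used for approximate straggler mitigation in [KSDY19].

### 3.2 Sparse Orthogonal Matrices and Wavelets

The closest lower bounds concern orthogonal matrices with fully nonzero columns. Cheon and Shader [CS00] showed that the Haar pattern is optimal when there is one such column, which gives $w(m,1)=\Theta(\log m)$. Cheon et al. [CHRSS03] extended this to $k$ such columns. Together with C.1, these results give $w(m,k)=\Omega(k+\log m)$.

The best earlier upper bound we know is the $O(k\log(2m/k))$ of Section 2.2. It comes from the discrete multiwavelets of Alpert, Beylkin, Coifman, and Rokhlin [ABCR93], later developed in [TW03] and as samplets in [HM21]. Theorem 3 shows that, at generic points of the line and for $k\le m^{1/3}$, these bases have optimal total support up to a constant factor among orthonormal bases with $k$ vanishing moments.

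### 3.3 Techniques

We use several known ideas. Section 4 uses unique neighbors, as in expander codes [SS96], and Rado's theorem [Rad42]. Section 5 uses the correspondence between disjoint paths and nonzero minors in linear networks (see [Val77]). Section 6 uses spread subfamilies and random colorings, as in work on sunflowers [ALWZ21], and a sampling step modeled on cell sampling (see [Lar12]).

## 4 Our Solution for Small Redundancy

Both constructions start from the standard basis of $\mathbb R^m$. We call the current basis vectors *wires*. A *gate* replaces some wires by another orthonormal basis of their span.

A *splitting* is an orthonormal basis whose vectors are each declared *kept* or *released*. It is *$k$-detecting* if no nonzero $k$-sparse vector is orthogonal to all kept vectors. Its *cost* is the total support size of the released vectors, divided by $m$.

**Lemma 2.** *Let $k\le m$. A $k$-detecting splitting with $R$ kept vectors can be turned into one with exactly $k$ kept vectors, at additional cost at most $R$. If $k<m$, the released vectors then form an orthonormal encoder.*

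*Proof.* The kept span projects onto $\mathbb R^I$ for every set $I$ of $k$ coordinates. Hence so does a generic $k$-dimensional subspace $Y$ of it. Keep an orthonormal basis of $Y$, and release an orthonormal basis of its complement in the kept span. ∎

**Proposition 1.** *Let $m=2^L$ and $k=2^h\le m$. There is a $k$-detecting splitting with $O(k)$ kept vectors whose cost is*

*(a) $O((k+L)(h+1))$ if $k<L^5$;*

*(b) $O(k)$ if $k\ge L^5$.*

*Proof of Theorem 1 from Proposition 1.* If $k>m/4$, every orthonormal encoder has weight at most $4k$. Otherwise let $k'\in[k,2k)$ be a power of two. Write $m=m_0+m_1+\dots+m_r$, where $m_0<k'$ and $k'\le m_1<\dots<m_r$ are powers of two.

Keep the $m_0$ coordinate vectors of the first piece. Apply Proposition 1 and Lemma 2 with parameter $k'$ to each other piece. Join the pieces in increasing order, applying Lemma 2 after each join. A union of $k'$-detecting splittings on disjoint coordinates is $k'$-detecting. The $i$th join adds at most $2k'(m_0+\dots+m_i)\le4k'm_i$ nonzero entries, so all joins together cost $O(k)$.

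Finally apply Lemma 2 with parameter $k$. The weight of the resulting encoder is at most twice the cost. ∎

The rest of this section proves part (a). For bounded $h$, Lemma 1 applied to any MDS code suffices. So assume that $h$ exceeds a large constant. Since $L>2^{h/5}$, we may assume $L\ge100h^2$.

### 4.1 Designing the First Layer

**Lemma 3.** *Let $R=8k$ and $n=R^3$. There is an $n\times R$ matrix $\mathbf Z$ with orthonormal columns and $O(h)$ nonzero entries per row, such that $\mathbf Z^T\mathbf x$ has more than $h$ nonzero entries for every nonzero $k$-sparse $\mathbf x$.*

*Proof.* We first choose the permitted positions. Assign a pair of columns to each row, so that every pair is assigned to at least $R+1$ rows. Also give each row $s=2(h+1)+\log n$ independent uniformly random columns.

Let $1\le u\le k$ and $v=u+h\le R/4$. Since $\binom Rv\le(eR/v)^v\le(R/v)^{2v}$, the probability that the permitted positions of some $u$ rows lie in $v$ columns is at most
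$$n^u\binom Rv\Big(\frac vR\Big)^{su}\le n^u4^{-(su-2v)}\le n^{-u}.$$
These bounds sum to less than 1. We can therefore fix the positions so that any $u\le k$ rows cover more than $u+h$ columns.

Next choose the columns in order. Column $b$ is a standard Gaussian vector in the space of vectors that vanish outside its permitted positions and are orthogonal to the earlier columns. We claim that, for every set $I$ of at most $R$ rows, the permitted entries in those rows have a joint density.

Suppose this holds for the first $b-1$ columns. Form $R+1$ disjoint groups of rows, each consisting of one row assigned to $\{a,b\}$ for every $a<b$. On each group, the first $b-1$ columns form a square matrix with permitted diagonal. By the induction hypothesis it is almost surely invertible. Some group is disjoint from $I$. Using that group, we can extend arbitrary values at the permitted positions of column $b$ in $I$ to a vector orthogonal to the earlier columns. So, given the earlier columns, these entries form a nondegenerate Gaussian vector. This proves the claim.

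Take any $u\le k$ rows and delete any $h$ columns. By Hall's theorem, the remaining permitted positions contain a matching that covers these rows. By the claim, the rows are almost surely still independent. Normalizing the columns completes the proof. ∎

Divide the coordinates into blocks of size $n$. In each block, take the columns of $\mathbf Z$ as wires and release a tree basis of their complement. This leaves $2^{\ell_0}$ *initial wires*, where $\ell_0=L-2h-6$.

Call a nonempty set of initial wires *admissible* if it has at most $kR$ elements and contains either no wires or more than $h$ wires of each block. Put $E=\lceil2L/h\rceil$. The number of admissible sets of size $\omega$ is at most
$$(2R)^\omega m^{\omega/h}\le2^{E\omega}.\tag{1}$$
To see this, list the wires in order. For each, record its position in its block and whether it starts a new block. Then name the at most $\omega/h$ blocks.

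### 4.2 Designing the Hashing Network

Let $P=2^T$ be the smaller of $32k$ and the least power of two that is at least $96E$. Thus $T\le h+5$ and $P\le192E$. Set
$$\ell_j=\lceil16E/2^j\rceil+10h+T-j\qquad(1\le j\le T).$$
Our assumptions on $h$ and $L$ give $\ell_0>\ell_1>\dots>\ell_T$.

After stage $j$ there will be $2^j$ *parts*, each with $2^{\ell_j}$ wires. The initial wires form the single part of stage 0.

In stage $j$, partition each part, independently and uniformly at random, into $2^{\ell_j}$ buckets of equal size. Apply the Haar transform to each bucket. Two of its outputs, the constant vector and the coarsest wavelet, involve every input with a nonzero coefficient. The constant vectors from a part form one new part, and its coarsest wavelets form another. Release the remaining outputs. Each input occurs in fewer than $\ell_{j-1}-\ell_j$ of them.

After stage $T$, partition each part at random into $b=32k/P$ *final buckets* of equal size. In the span of each final bucket, keep one generic unit vector and release a tree basis of its complement. In total, $32k$ vectors are kept.

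### 4.3 Detecting Sparse Vectors

Fix a set $W$ of initial wires. Its members are called *reached* and *clean*. In each stage, the two continuing outputs of a bucket are *reached* if some input is reached. They are *clean* if exactly one input is reached and that input is clean.

**Claim 1.** *The partitions can be chosen so that, for every admissible $W$, at least $\min(|W|,k)$ final buckets contain a clean wire.*

*Proof.* Fix an admissible $W$ and put $\omega=|W|\le8k^2$. Each part has at most $\omega$ reached wires. Reveal their buckets one at a time, stage by stage. A *collision* occurs when a reached wire lands in a bucket that already holds one. In stage $j$ this has conditional probability at most $2\omega2^{-\ell_j}$.

Let $c_j$ be the number of collisions in stage $j$, and put $S=\sum_jc_j2^{-j}$. At most $\omega P$ wires are revealed, so
$$\mathbb E\,2^{16ES}\le(1+2\omega k^{-10})^{\omega P}\le2.$$
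Hence $S\le\omega/8$, except with probability at most $2\cdot2^{-2E\omega}$.

The number $N_j$ of clean wires after stage $j$ satisfies $N_j\ge2(N_{j-1}-2c_j)$. If $S\le\omega/8$, this gives $N_T\ge P(\omega-4S)\ge P\omega/2$. Call a part of stage $T$ *rich* if it has at least $\omega/4$ clean wires. Since no part has more than $\omega$, at least $P/3$ parts are rich.

Put $u=\min(\omega,k)$. If $u\le P/3$, the rich parts already supply $u$ final buckets. Otherwise $P<3k$, so $P\ge96E$ and $\omega>P/3\ge48$. Let $v=\lfloor6u/P\rfloor$. Then $1\le v\le b/4$ and $2v\le\omega/8$. The probability that the clean wires of a given rich part fit into $v$ final buckets is at most
$$\binom bv\Big(\frac vb\Big)^{\omega/4}\le\Big(\frac vb\Big)^{\omega/4-2v}\le2^{-\omega/4}.$$
This happens in $P/6$ or more rich parts with probability at most $2^P2^{-\omega P/24}\le2^{-2E\omega}$. If it does not, more than $P/6$ parts each supply more than $6u/P$ final buckets.

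Thus $W$ fails with probability at most $3\cdot2^{-2E\omega}$. By (1), the total failure probability is at most $3\sum_{\omega\ge1}2^{-E\omega}<1$. ∎

Fix such partitions. We use the following form of Rado's theorem [Rad42]. Let $U_1,\dots,U_p$ be subspaces of a $k$-dimensional space, and suppose that
$$\dim\sum_{\beta\in A}U_\beta+p-|A|\ge k\qquad\text{for all }A\subseteq[p].$$
Then one can choose a vector from each $U_\beta$ so that the chosen vectors span the space.

Let $I$ be a set of $k$ coordinates, and let $U_\beta\subseteq\mathbb R^I$ be the restriction to $I$ of the span of final bucket $\beta$. Given $A$, put $X=\mathbb R^I\ominus\sum_{\beta\in A}U_\beta$. We must show that at least $\dim X$ final buckets lie outside $A$.

Assume $X\ne0$, and let $W$ be the set of initial wires that are not orthogonal to $X$. By Lemma 3, $W$ is admissible and $|W|\ge\dim X$. By induction over the stages, unreached wires are orthogonal to $X$ and clean wires are not. So a final bucket containing a clean wire lies outside $A$, and Claim 1 gives at least $\dim X$ such buckets.

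Hence some choice of kept vectors spans $\mathbb R^I$ after restriction to $I$. A generic choice does so for all $I$ at once, and the splitting is $k$-detecting.

### 4.4 Resource Requirement Analysis

The tree bases of the first layer cost at most $1+R\log n=O(kh)$.

An initial wire feeds exactly one wire of each part. The number of later released vectors that involve it is therefore at most
$$\sum_{j=1}^T2^{j-1}(\ell_{j-1}-\ell_j)+P(\ell_T+1)=O(L+ET+Ph)=O(L).$$
Each coordinate occurs in $O(h)$ initial wires, so these vectors cost $O(Lh)$. This proves Proposition 1(a).

## 5 Our Solution for Large Redundancy

We now prove Proposition 1(b). If $m<4k$, keep all coordinate vectors. So assume $m\ge4k$ and $k\ge L^5$.

### 5.1 Designing the Network

Let $g$ and $P$ be the largest powers of two not exceeding $L^2$ and $L^3$, respectively. Then $P\le k/g$ and $L\le k/g$. Put $n=2k$ and $d=n/P$.

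Divide the coordinates into blocks of size $n$, and make the blocks the leaves of a complete binary tree. A node at *level* $\lambda$ has $2^\lambda$ blocks below it. Let $\Lambda\le L$ be the level of the root, and put
$$\kappa_\lambda=(\lambda+6)k/g,\qquad \kappa=\kappa_\Lambda,\qquad r_\lambda=\min\big(n,\lfloor2^{1-\lambda}\kappa_\lambda\rfloor\big).$$

The network has two kinds of gates.

- **Input gates.** Each block is divided among $n/g$ gates of size $g$. The $n$ outputs of the block are assigned to $P$ *ports*, $d$ to each port.
- **Port gates.** Each internal node has one gate for each port. It takes the $d$ wires of that port from each child. It produces $d$ *upward* wires, which are passed to the parent, and $d$ *side* wires.

For each node $v$ of level $\lambda\ge1$, choose a generic $r_\lambda$-dimensional subspace $Y_v$ of the span of its $n$ side wires. Then choose a generic subspace $Y\subseteq\bigoplus_vY_v$ of dimension $\min(\kappa,\sum_v\dim Y_v)$. These subspaces are specified by their coefficients with respect to the side wires, independently of the gate matrices. Genericity gives the following property.

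> (∗) Any set of at most $\kappa$ side wires, with at most $r_\lambda$ at each node of level $\lambda$, has linearly independent projections onto $Y$.

We keep the $n$ upward wires of the root and an orthonormal basis of $Y$. These are $O(k)$ vectors.

For a set $A$ of input gates and a set $J$ of ports, let $e(A,J)$ be the number of outputs of $A$ assigned to $J$. Write $\alpha=|J|/P$.

**Claim 2.** *The assignment to ports can be chosen so that, for every node $v$ of level $\lambda\ge0$, every set $A$ of input gates below $v$, and every $J$,*
$$e(A,J)\le(2\alpha g+\lambda)|A|+6k/g.$$

*Proof.* Choose the assignment uniformly and independently in each block. Any $y$ given wires all go to $J$ with probability at most $\alpha^y$. Hence
$$\mathbb E\,2^{e(A,J)}\le(1+\alpha)^{g|A|}\le2^{2\alpha g|A|},$$
and the inequality fails with probability at most $2^{-\lambda|A|-6k/g}$. Moreover,
$$\sum_A2^{-\lambda|A|}=(1+2^{-\lambda})^{2^\lambda n/g}\le2^{3k/g}.$$
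There are at most $2^{L+P}\le2^{2k/g}$ pairs $(v,J)$, so the total failure probability is less than 1. ∎

### 5.2 Detecting Sparse Vectors

Fix a set $I$ of $k$ coordinates and place a token on each of them. We will route the tokens through the network on disjoint wires.

**Claim 3.** *The tokens can be moved to distinct outputs of their input gates and labeled "regular" or "spilled" so that each port receives at most $d$ regular tokens in total, and at most $\kappa_\lambda$ spilled tokens lie below each node of level $\lambda$.*

*Proof.* Suppose input gate $a$ holds $g\theta_a$ tokens, where $0\le\theta_a\le1$. Form a flow network with the following arcs:

- from the source to gate $a$, of capacity $g\theta_a$;
- from each input gate to each of its outputs, of capacity 1;
- from each such output to its port and to its leaf, of infinite capacity;
- from each port to the sink, of capacity $d$;
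- from each node of level $\lambda$ to its parent, or from the root to the sink, of capacity $\kappa_\lambda$.

All finite capacities are integers, so it suffices to find a fractional flow of value $k$. We show that one exists even after the output arcs of gate $a$ are lowered to capacity $\theta_a$.

Let $k_v$ be the number of tokens below a node $v$ of level $\lambda$. Apply Claim 2 to the gates below $v$ with $\theta_a>y$, and integrate over $y\in[0,1]$. This gives
$$\sum_{a\text{ below }v}\theta_a\,e(\{a\},J)\le2\alpha k_v+\kappa_\lambda.\tag{2}$$

Consider a finite cut. Let $J$ be the set of ports whose outgoing arcs it contains. Among the nodes whose outgoing arcs it contains, let $v_1,v_2,\dots$ be the maximal ones, with levels $\lambda_1,\lambda_2,\dots$. The cut must pay $\theta_a$ for every output of gate $a$, except for outputs that both go to $J$ and lie below some $v_i$. By (2), its capacity is at least
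$$d|J|+\sum_i\kappa_{\lambda_i}+k-\sum_i(2\alpha k_{v_i}+\kappa_{\lambda_i})\ge k,$$
because $d|J|=2\alpha k$. The max-flow min-cut theorem completes the proof. ∎

Now route the tokens through the port gates. If a gate receives $\sigma\le2d$ spilled tokens, put $\min(\sigma,d)$ of them on side wires and send all other tokens upward. At most $d$ tokens go upward, since the gate receives at most $2d$ tokens and at most $d$ are regular.

The number of spilled tokens going upward is $\max(\sigma-d,0)\le\sigma/2$. Hence at most $2^{1-\lambda}\kappa_\lambda$ spilled tokens reach a node of level $\lambda$. The occupied side wires therefore satisfy the conditions of (∗), and all other tokens end on upward wires of the root.

Choose each gate to be a signed permutation matrix of determinant 1 that follows this routing. Then the coordinate vectors indexed by $I$ have independent projections onto the kept span.

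This independence is the nonvanishing of a Gram determinant. The determinant is an analytic function of the gates on a product of special orthogonal groups, which is connected. It is therefore nonzero for almost all gates. Generic gates work for every $I$, and the splitting is $k$-detecting.

### 5.3 Resource Requirement Analysis

We release two families of vectors, which together span the complement of the kept span.

**The complement of $Y_v$ among the side wires of $v$.** Order these wires by port and apply Lemma 1. At level $\lambda$, all wires of one port are supported on a common set of at most $2^\lambda gd$ coordinates.

Each released vector is attached to a dyadic interval of side wires, of some length $y$. If $y\le d$, its support has size at most $2^\lambda gd$, and there are at most $n$ such vectors. If $y>d$, its support has size at most $2^\lambda\min(n,gy)\le2^\lambda\sqrt{ngy}$, and there are at most $(n/y)\min(y,r_\lambda)$ vectors of this length.

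There are $m/(2^\lambda n)$ nodes at level $\lambda$, so this level costs at most
$$gd+\sum_{y=1,2,4,\dots}\min(1,r_\lambda/y)\sqrt{ngy}\ \le\ gd+8\sqrt{ngr_\lambda}\ \le\ \frac{4k}L+16k\sqrt{(\lambda+6)2^{-\lambda}}.$$
The sum over $1\le\lambda\le\Lambda$ is $O(k)$.

**The complement of $Y$ in $\bigoplus_vY_v$.** Repeat the proof of Lemma 1 on the tree of blocks, taking $U_v$ to be the sum of the spaces $Y_u$ with $u$ at or below $v$. A node of level $\lambda$ receives at most $r_\lambda+\kappa\le2\kappa$ vectors, all supported below it. The cost is at most $2\kappa L=O(k)$.

This proves Proposition 1(b) and completes the proof of Theorem 1.

## 6 The Lower Bound

Let $\mathbf B$ be an orthonormal encoder of weight $w$, and complete it to an orthogonal matrix $\mathbf O=[\mathbf F\ \mathbf B]$. By C.1, any $k$ rows of the $m\times k$ matrix $\mathbf F$ are independent. The rows of $\mathbf O$ have at most $k+w\le2w$ nonzero entries on average. So at least $m/2$ rows have at most $4w$.

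### 6.1 A Bound for Orthogonal Subspaces

**Lemma 4.** *Let $T_1,\dots,T_n\subseteq\mathbb R^m$ be mutually orthogonal subspaces, each supported on at most $s$ coordinates. Suppose that the projection of each onto the first $k$ coordinates has dimension at least $u\ge1$. Then*
$$s\ge\frac u8\Big(\log\frac{nu}k-2\Big).$$

*Proof.* Let $\mu_j$ be the fraction of the subspaces whose support contains $j$, so that $\sum_j\mu_j\le s$. Fix a power of two $N\in[2k/u,n]$, and put $H=[k]\cup\{j:\mu_j>1/N\}$.

Sample $N$ distinct subspaces uniformly. From each, take $u$ vectors whose restrictions to $[k]$ are independent. The Gram matrix of the restrictions of all these vectors to $H$ has rank at most $|H|$, and its $N$ diagonal blocks are nonsingular.

By orthogonality, the rank of an off-diagonal block is at most the number of coordinates outside $H$ shared by the two supports. The expectation of this number is at most $\sum_{j\notin H}\mu_j^2$. Subadditivity of rank gives
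$$Nu\le k+\sum_j\min(1,N^2\mu_j^2),\qquad\text{so}\qquad\frac u2\le\sum_j\min(1/N,N\mu_j^2).$$
Sum this over $N$. There are at least $\log(nu/k)-2$ values of $N$, and coordinate $j$ contributes at most $4\mu_j$ in total. ∎

### 6.2 Finding Many Vectors in a Small Subspace

The next lemma is the source of the factor $\log k$. Its point is that the exponent of $|J|+1$ is $O(\rho)$, although the sets $\pi_i$ may have many more than $\rho$ elements.

**Lemma 5.** *Let $D\ge1000$ be an integer, let $1\le\rho\le D$, and let $1\le R\le\rho N$. Let $I,J$ be finite sets. For each $i\in I$, let $\mathbf z_i\in\mathbb R^R$, and let $\pi_i\subseteq J$ have at most $D$ elements. With the uniform distribution on $I$, put*
$$\mu(K)=\sum_{j\in K}\Pr_i[j\in\pi_i]\qquad(K\subseteq J).$$
*Call $(i,a)\in I^2$ an edge if $\langle\mathbf z_i,\mathbf z_a\rangle\ne0$, and a stray edge if also $\pi_i\cap\pi_a=\emptyset$. Suppose that every $i$ satisfies*
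$$\mu(\pi_i)\le\rho/N,\qquad\Pr_a[(i,a)\text{ is stray}]\le D^{-30}/N.$$
*Then some subspace of dimension at most $100\rho^2$ contains $\mathbf z_i$ for at least a fraction $(|J|+1)^{-41\rho}2^{-D^5}$ of the indices $i$.*

We begin with some definitions. The hypotheses imply that, for every $i$,
$$\Pr_a[(i,a)\text{ is an edge}]\le2D/N.\tag{3}$$

Put $\eta=D^{-20D}$ and $\tau=\eta^DD^{-3}$. *Link* two distinct elements $j,j'\in J$ if $\Pr_i[j,j'\in\pi_i]\ge\tau/N$. Cliques and distances below refer to this graph on $J$. Every element lies in at most a fraction $D/N$ of the sets $\pi_i$, so its degree is at most $D^2/\tau\le2^{D^3}-1$.

For each $i$, fix a maximal family of disjoint cliques $K\subseteq\pi_i$ with $\mu(K)>1/N$, and choose one representative from each. There are at most $\rho$ representatives.

Given $Q\subseteq J$, the *marks* of $i$ are these representatives together with the elements of $\pi_i\cap Q$. Let $\pi_i^*$ be the set of elements of $\pi_i$ within distance 2 of a mark of $i$. An edge $(i,a)$ is *covered* if $\pi_i^*\cap\pi_a\ne\emptyset$.

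**Claim 4.** *There is a set $Q$ with $\mu(Q)\le4\rho$ for which a random pair $(i,a)$ is an uncovered edge with probability at most $1/(100R)$.*

*Proof.* Suppose not. We will find mutually orthogonal subspaces of $\mathbb R^R$ whose dimensions sum to more than $R$.

**Step 1: Choosing families.** For $\ell=1,\dots,4R$ we construct an index $a_\ell$, a nonempty set $\mathcal C_\ell\subseteq I$, and a set $K_\ell\subseteq J$ with the following properties.

1. The sets $K_\ell$ are disjoint, and $\mu(K_\ell)\le1/N$.
2. Every $i\in\mathcal C_\ell$ has $K_\ell\subseteq\pi_i$. Every element outside $K_\ell$ lies in $\pi_i$ for at most a fraction $\eta$ of the $i\in\mathcal C_\ell$.
3. Every $i\in\mathcal C_\ell$ has an edge to $a_\ell$, and has an edge to $a_{\ell'}$ for at most $D^6$ values $\ell'<\ell$.
4. Every $i\in\mathcal C_\ell$ satisfies $\sum_{\ell'<\ell}\Pr_{a\in\mathcal C_{\ell'}}[(i,a)\text{ is stray}]\le D^{-20}$.

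At step $\ell$, take $Q=\bigcup_{\ell'<\ell}K_{\ell'}$. Then $\mu(Q)\le4\rho$, so uncovered edges have probability greater than $1/(100DN)$.

Call $i$ *busy* if it violates the upper bound in property 3 or in property 4. Over a random $i$, the two quantities being bounded have means at most $8D^2$ and $4D^{-29}$. So $i$ is busy with probability at most $9D^{-4}$. By (3), a random pair is an uncovered, non-stray edge with $i$ not busy with probability at least $1/(200DN)$.

Hence there are an index $a_\ell$, an element $j\in\pi_{a_\ell}$, and a set $\mathcal F\subseteq I$ of probability at least $D^{-3}/N$ such that every $i\in\mathcal F$ is not busy, has $j\in\pi_i$, and has an uncovered edge to $a_\ell$.

Let $K_\ell\ni j$ be inclusion-maximal subject to
$$|\{i\in\mathcal F:K_\ell\subseteq\pi_i\}|\ge\eta^{|K_\ell|}|\mathcal F|,$$
and let $\mathcal C_\ell$ be the set on the left. Properties 2–4 follow. Since $|K_\ell|\le D$, the set $\mathcal C_\ell$ has probability at least $\tau/N$, so $K_\ell$ is a clique.

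Take any $i\in\mathcal C_\ell$. Its edge to $a_\ell$ is uncovered, so $j\notin\pi_i^*$. If $K_\ell$ met $Q$, then $j$ would be within distance 1 of a mark of $i$. If $\mu(K_\ell)>1/N$, then $K_\ell$ would meet a clique of the maximal family for $i$, and $j$ would be within distance 2 of a mark. Both are impossible, which proves property 1.

**Step 2: Coloring.** Put $r=D^7$, $p=D^{-9}$, and $n_0=Dp^{-D}$. Color the elements of $J$ independently, using each color $c\in[r]$ with probability $p$ and leaving the element white otherwise.

For each pair $(\ell,c)$, draw $n_0$ independent uniform samples from $\mathcal C_\ell$. The *petal* of such a sample $i$ is $\pi_i\setminus K_\ell$. *Accept* the sample if its whole petal has color $c$ and an independent coin of bias $p^{D-|\pi_i\setminus K_\ell|}$ shows heads.

Given the samples, each is accepted with probability exactly $p^D$. Samples with pairwise disjoint petals are accepted independently. Two samples drawn for different colors are both accepted with probability at most $p^{2D}$, since both cannot be accepted if their petals meet.

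Call $\ell$ *good* if none of the following occurs.

- The set $K_\ell$ is not entirely white. This has probability at most $Drp=1/D$.
- For some color, no sample of $\ell$ is accepted. By property 2, two petals meet with probability at most $D\eta$. So this has probability at most $r(n_0^2D\eta+e^{-D})$.
- An accepted sample of $\ell$ forms a stray edge with an accepted sample of a different color and an earlier index. By property 4, this has probability at most $(rn_0p^D)^2D^{-20}=D^{-4}$.

These probabilities sum to less than $1/4$. Fix an outcome in which the set $G$ of good indices has size at least $3R$. For $\ell\in G$ and $c\in[r]$, let $\mathbf y_{\ell,c}$ be the vector $\mathbf z_i$ of one accepted sample for $(\ell,c)$.

For different good indices and different colors, the corresponding sets $\pi_i$ are disjoint, and the pair is not stray. Therefore
$$\langle\mathbf y_{\ell,c},\mathbf y_{\ell',c'}\rangle=0\qquad\text{whenever }\ell\ne\ell'\text{ and }c\ne c'.\tag{4}$$

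**Step 3: Counting dimensions.** Fix $c$. Let $G_c$ consist of those $\ell\in G$ for which $\mathbf y_{\ell,c}$ is orthogonal to $\mathbf y_{\ell,c'}$ for every $c'\ne c$.

For each $\ell\in G\setminus G_c$, choose $c(\ell)\ne c$ with $\langle\mathbf y_{\ell,c},\mathbf y_{\ell,c(\ell)}\rangle\ne0$. By (4), the matrix with entries $\langle\mathbf y_{\ell,c},\mathbf y_{\ell',c(\ell')}\rangle$ on these indices is diagonal and nonsingular. Thus $|G\setminus G_c|\le R$ and $|G_c|\ge2R$.

Let $V_c=\operatorname{span}\{\mathbf y_{\ell,c}:\ell\in G_c\}$. By (4) and the definition of $G_c$, the spaces $V_1,\dots,V_r$ are mutually orthogonal.

By property 3, we can greedily partition $G_c$, in increasing order, into $D^6+1$ classes so that on each class the matrix with entries $\langle\mathbf y_{\ell,c},\mathbf z_{a_{\ell'}}\rangle$ is triangular with nonzero diagonal. Hence $\dim V_c\ge2R/(D^6+1)$. Since $r=D^7$, these dimensions sum to more than $R$, a contradiction. ∎

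*Proof of Lemma 5.* Take $Q$ from Claim 4. Draw $10R$ independent uniform indices, called *anchors*, and one more independent index $i$. Each of the following events has probability at most $1/10$.

- The vector $\mathbf z_i$ is outside the span of the anchor vectors. This follows by symmetry, since at most $R$ of the $10R+1$ vectors lie outside the span of the others.
- The index $i$ has an uncovered edge to an anchor. This follows from Claim 4.
- More than $100\rho^2$ anchors $a$ have $\pi_a\cap\pi_i\ne\emptyset$. The expected number is at most $10R\rho/N\le10\rho^2$.
- We have $|\pi_i\cap Q|>40\rho$. The expected size is $\mu(Q)\le4\rho$.

Fix anchors for which at least half of the indices avoid all four events. Each such index has at most $41\rho$ marks, so there are at most $(|J|+1)^{41\rho}$ possible sets of marks. Given the marks, the number of possibilities for $\pi_i^*$ is at most $(41D\cdot2^{2D^3}+1)^D\le2^{3D^4}$.

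Thus at least a fraction $(|J|+1)^{-41\rho}2^{-D^5}$ of all indices avoid the four events and share the same set $\pi^*$. Their vectors lie in the span of the anchor vectors, and are orthogonal to $\mathbf z_a$ for every anchor $a$ with $\pi_a\cap\pi^*=\emptyset$. At most $100\rho^2$ anchors meet $\pi^*$, so these conditions define a subspace of dimension at most $100\rho^2$. ∎

### 6.3 Proof of Theorem 2

Put $L=\log m$. Since $w>k$, we may assume that $m$ is large and $k\le L^2$. If $k<1600$, apply Lemma 4 with $u=1$ to the lines spanned by the rows of $\mathbf O$ that have at most $4w$ nonzero entries. This gives $w=\Omega(L)$. So assume $k\ge1600$.

Let $\nu_j$ be the fraction of nonzero entries in column $j$ of $\mathbf O$. Define
$$\phi(x)=\min(x^{-1},x^{1/100}),\qquad\sigma(N)=\sum_j\nu_j\,\phi(N\nu_j).$$
The function $\sigma(N)$ measures the nonzero entries in columns of density about $1/N$. It satisfies
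$$\int_0^\infty\sigma(N)\frac{dN}N=101\sum_j\nu_j\le202w.\tag{5}$$

Put $D=\lfloor L^{1/6}\rfloor$ and $\rho_0=\min(\sqrt k/20,\sqrt D)$. Our assumptions give $\ln\rho_0=\Omega(\log k)$.

**Claim 5.** *If $\rho=L/(100\log N)$ lies in $[1,\rho_0]$, then $\sigma(N)>\rho/12$.*

*Proof.* Suppose that $\sigma=\sigma(N)\le\rho/12$. Note that $2\le N\le m^{1/100}$. Call column $j$ *heavy* if $N\nu_j>1$, *light* if $N\nu_j\le D^{-40}$, and *medium* otherwise. The number $R$ of heavy columns is at most $N\sigma\le\rho N$. Also,
$$\sum_{\text{medium}}\nu_j\le D^{0.4}\sigma,\qquad\sum_{\text{medium}}\nu_j^2\le\frac\sigma N,\qquad\sum_{\text{light}}\nu_j^2\le\frac{D^{-39}\sigma}N.\tag{6}$$

Let $\mathbf z_i$ be row $i$ restricted to the heavy columns. Each column of $\mathbf F$ has fewer than $k$ zeros and is therefore heavy. So any $k$ of the vectors $\mathbf z_i$ are independent.

Let $J$ be the set of medium columns, and let $\pi_i$ be the set of those in which row $i$ is nonzero. By (6), $|J|\le D^{41}N$.

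The three sums in (6) are the row averages of three quantities: $|\pi_i|$, the sum of $\nu_j$ over $\pi_i$, and the sum of $\nu_j$ over the light columns in which row $i$ is nonzero. Let $I$ be the set of rows for which each quantity is at most six times its average. Then $|I|\ge m/2$. With $\mu$ defined from $I$ as in Lemma 5, every $i\in I$ has $|\pi_i|\le D$ and $\mu(\pi_i)\le12\sigma/N\le\rho/N$.

The rows of $\mathbf O$ are orthogonal. So a stray edge $(i,a)$ either has $i=a$ or joins two rows that share a light column. For each $i\in I$, its probability is at most
$$2/m+12D^{-39}\sigma/N\le D^{-30}/N.$$

Lemma 5 now gives a subspace of dimension at most $100\rho^2<k$ that contains $\mathbf z_i$ for at least
$$\frac m2\,(2D^{41}N)^{-41\rho}\,2^{-D^5}=m^{0.59-o(1)}>k$$
indices $i$. This contradicts the independence of any $k$ of these vectors. ∎

By (5) and Claim 5, substituting $\ell=\log N$,
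$$202w\ge\ln2\int_{L/(100\rho_0)}^{L/100}\frac L{1200\,\ell}\,d\ell=\Omega(L\log k).$$
Together with $w>k$, this proves Theorem 2. ∎

## 7 Extension to Vandermonde Codes

We prove Theorem 3. The upper bound follows from Lemma 1. For the lower bound, we enlarge many rows of $\mathbf O$ to mutually orthogonal subspaces and apply Lemma 4 with $u=k$. We may assume that $m$ is large and that the given basis has weight $w\le k\log m$.

Let $\mathbf V$ have rows $(1,\xi_i,\dots,\xi_i^{k-1})$, and take $\mathbf F=\mathbf V\mathbf M$ with $\mathbf M=(\mathbf V^T\mathbf V)^{-1/2}$. The entries of $\mathbf M$ are algebraic over the field generated by the $2k-1$ power sums in $\mathbf V^T\mathbf V$. Let $\mathbf x_i$ be row $i$ of $\mathbf O$. Put $s=4w$, and let $I$ be the set of rows with at most $s$ nonzero entries, so that $|I|\ge m/2$.

A subspace is *defined over* a field $\mathbb K\subseteq\mathbb R$ if it has a basis with entries in $\mathbb K$. This property is preserved by intersections, orthogonal complements, and coordinate projections.

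Draw $i,a_1,a_2,\dots$ independently and uniformly from $I$. Let $\mathbb K_r$ be the field generated by the entries of $\mathbf M,\mathbf x_{a_1},\dots,\mathbf x_{a_r}$. Let $T_i^{(r)}$ be the smallest subspace defined over $\mathbb K_r$ that contains $\mathbf x_i$. It is supported on the support of $\mathbf x_i$ and shrinks as $r$ grows, so it changes at most $s$ times.

Put $r_0=\lfloor m/(10s)\rfloor$. By averaging, we can fix $r<r_0$ and $a_1,\dots,a_r$ so that
$$\Pr_{i,\,a_{r+1}}\big[T_i^{(r+1)}\ne T_i^{(r)}\big]\le s/r_0=O(s^2/m).$$
Write $T_i=T_i^{(r)}$.

**Most pairs of these subspaces are orthogonal.** Suppose that $a=a_{r+1}\ne i$ and $T_i^{(r+1)}=T_i$. The hyperplane $\mathbf x_a^\perp$ is defined over $\mathbb K_{r+1}$ and contains $\mathbf x_i$, so it contains $T_i$. Then $T_i^\perp$ is defined over $\mathbb K_r$ and contains $\mathbf x_a$, so it contains $T_a$. Hence only $O(s^2m)$ pairs $i\ne a$ fail to satisfy $T_i\perp T_a$.

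**Many of them project onto the first $k$ coordinates.** The transcendence degree of $\mathbb K_r$ is at most $2k+sr_0\le m/4$. So at least $m/4$ indices $i\in I$ have $\xi_i$ transcendental over $\mathbb K_r$. For such an $i$, the projection of $T_i$ onto the first $k$ coordinates is defined over $\mathbb K_r$ and contains $(1,\xi_i,\dots,\xi_i^{k-1})\mathbf M$. If it were a proper subspace, $\xi_i$ would be a root of a nonzero polynomial over $\mathbb K_r$. So the projection is all of $\mathbb R^k$.

By Turán's theorem, these indices include $\Omega(m/s^2)\ge m^{1/4}$ whose subspaces are mutually orthogonal. Lemma 4 with $u=k$ gives
$$4w=s\ge\frac k8\Big(\frac{\log m}4-2\Big),$$
which proves Theorem 3. ∎
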